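# Probabilistic Integration of Differential Equations with Rough Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theory for probabilistic differential equation solvers rests on Lipschitz-type conditions, which discontinuous velocity fields violate. This paper removes those conditions for bounded autonomous fields with bounded divergence, when the initial state has a bounded, compactly supported density and error is measured in probability. We prove that every explicit Runge–Kutta method of order $k$, using only point values of the field, keeps its order whenever the derivatives of the field up to order $k$ are locally finite measures. Uniformly vanishing perturbations of mean size $\varepsilon$ in the evaluation points add an error of order $\varepsilon$. In particular, Euler's method converges at first order for every such field of bounded variation.

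For rougher fields, sampling the evaluation points becomes decisive. Suppose the field has Hölder exponent $s<1$ in $L^1$ and the problem is well posed. Euler's method with step $h$ and independent Gaussian perturbations then converges if $h^{1/(2-s)}\ll\varepsilon\ll|\log h|^{-1/2}$. A divergence-free field in three dimensions shows that the exponent $1/(2-s)$ is sharp, and that the unperturbed method can fail for every $s<1$.

**Keywords:** Probabilistic Numerical Methods, Runge–Kutta Methods, Regular Lagrangian Flows, Bounded Variation, Discretisation Uncertainty.

## 1 System Modelling with Rough Vector Fields

Many scientific models describe a state carried along by a velocity field,

$$\mathrm u_t(t)=f(\mathrm u(t)),\qquad \mathrm u(0)=x\in\mathbb R^d,\qquad t\in[0,T].\tag{1}$$

In applications $f$ need not be continuous. The Darcy velocity in layered rock jumps across interfaces, and an ideal fluid may contain vortex sheets. Such fields retain a different structure: they compress volume at a bounded rate, or not at all.

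A solver sees $f$ through finitely many point values. Skilling (1991) proposed drawing the evaluation points from the current predictive distribution of the state. Chkrebtii et al. (2014) developed this idea into a general methodology. Their consistency theorem assumes a Lipschitz field, yet fluid and subsurface flows are among the applications they have in view. This leaves two questions. Does a solver based on point values converge on rough fields, and how fast? And what is gained by sampling the points?

### 1.1 Overview of Existing Work

Conrad et al. (2017) prove strong convergence of randomised integrators for globally Lipschitz fields. Lie et al. (2019) allow locally Lipschitz fields under growth conditions. The solvers analysed by Kersting et al. (2020) and Tronarp et al. (2021) dispense with sampling and assume smoothness. Random evaluation *times* are known to help when the field is irregular in time but Lipschitz in the state (Kruse and Wu, 2017).

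The exact problem is understood in much greater generality. DiPerna and Lions (1989) showed that a Sobolev field with bounded divergence has a unique flow of bounded compression. Ambrosio (2004) extended this to fields of bounded variation (BV). Other solutions can coexist with this flow for a positive measure of initial states (Bruè et al., 2021; Kumar, 2024), so a solver must also select the right one.

Crippa and De Lellis (2008) obtained quantitative stability in $W^{1,p}$, $p>1$, from a logarithmic functional. Nguyen (2021) reached BV by combining that functional with the anisotropic scaling of Bouchut (2001) and Ambrosio (2004). Bianchini and De Nitti (2022) proved that BV flows are differentiable in measure with respect to the initial state.

The closest numerical results known to us concern $W^{1,p}$ with $p>1$. Schlichting and Seis (2017) treat the upwind scheme for the continuity equation. Cortopassi (2024) and Ciampa et al. (2025) obtain logarithmic rates for Euler-type approximations of the flow. As far as we know, these schemes average or mollify a discontinuous field before using it, and their analyses give neither rates for BV fields nor higher orders. Their bounds hold in mean and so are not implied by ours.

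### 1.2 Contributions of the Paper

All results concern bounded fields with bounded divergence and a random initial state with a bounded, compactly supported density.

Theorem 1 extends the classical convergence theorem for explicit Runge–Kutta methods. Bounded derivatives are replaced by derivatives that are measures, and the order is unchanged in probability. The field is never smoothed. The main new ingredient is that a numerical step, although in general neither continuous nor injective, has bounded compression rate apart from a mass $o(h)$. We combine this with a linear-rate version of the stability argument of Crippa, De Lellis and Nguyen.

Theorems 2 and 3 identify what sampling contributes. Below BV, Euler's method can fail even when every initial state has a unique solution. Sampled evaluation restores convergence for well-posed problems, and we determine the exact exponent of the predictive standard deviation that is needed.

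### 1.3 Structure of the Paper

Section 2 defines exact solutions and Section 3 describes the solvers. Section 4 states the convergence results, and Section 5 applies them to the inverse problem. Section 6 discusses their scope. The Appendix contains the proofs of the theorems.

## 2 Exact Solutions Without a Lipschitz Condition

Throughout, $f:\mathbb R^d\to\mathbb R^d$ is a bounded Borel function whose distributional divergence belongs to $L^\infty$. The initial state $x$ has a bounded density with compact support.

For an integer $k\ge1$, write $f\in\mathcal B^k$ if its distributional derivatives up to order $k$ are locally finite measures. For $0\le s<1$, write $f\in\mathcal B^s$ if, for every ball $B$,

$$\int_B|f(y+z)-f(y)|\,dy\le C_B|z|^s,\qquad |z|\le1 .$$

Thus $\mathcal B^1$ is local BV, and $\mathcal B^0$ imposes no regularity. Fields in $\mathcal B^k$ may be discontinuous whenever $d>k$.

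An *admissible solution* is a random continuous path $\mathrm u$ with three properties:

- $\mathrm u(0)$ has the law of $x$;
- $\mathrm u(t)=\mathrm u(0)+\int_0^tf(\mathrm u)$ for all $t\le T$, almost surely;
- the variables $\mathrm u(t)$ have densities bounded uniformly in $t$.

The problem is *well posed* if there is a measurable map $\mathrm u^*$ such that every admissible solution equals $\mathrm u^*(\cdot,\mathrm u(0))$ almost surely. This holds, for example, if (1) has a unique solution for every initial state.

By Ambrosio (2004), the problem is well posed for $f\in\mathcal B^1$, and $\mathrm u^*(t)=\mathrm u^*(t,x)$ is itself admissible. It is called the regular Lagrangian flow.

## 3 Probabilistic Integration from Point Evaluations

Let $t_0=0$ and $t_{n+1}=t_n+h_n$, where $h_n=h$, except that $h_0$ may be $h/2$. Let $N$ be the last index with $t_N\le T$. Take an explicit Runge–Kutta method with $q$ stages and coefficients $a_{ji}$, whose weights form row $q+1$. Starting from $Y_0=x$, set

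$$G_{n,j}=Y_n+h_n\sum_{i<j}a_{ji}F_{n,i},\qquad F_{n,j}=f(G_{n,j}+z_{n,j}),\qquad Y_{n+1}=G_{n,q+1}.\tag{2}$$

The family of perturbations $z_{n,j}$ is independent of $x$, and its members may depend on one another. We assume that, as $h\to0$,

$$\mathrm E|z_{n,j}|\le C\varepsilon,\qquad \varepsilon=\varepsilon(h)\to0,\qquad \max_{n,j}|z_{n,j}|\to0\ \text{ in probability}.\tag{3}$$

The classical method is the case $z=0$.

The solver of Conrad et al. (2017) adds independent centred noise of variance $O(h^{2k+1})$ after each step. If $W_n$ is the accumulated noise, subtracting $W_n$ from its iterates gives (2) with $z_{n,j}=W_n$. Doob's inequality gives $\mathrm E\max_n|W_n|=O(h^k)$.

### 3.1 The Gaussian Process Solver

Consider Algorithm 1 of Chkrebtii et al. (2014) in its single-step setting, with the uniform kernel, length-scale $h/2$ and prior precision $\alpha$. We set the mismatch matrix to zero, as in their consistency argument.

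Each component of the derivative has prior covariance $\alpha^{-1}(h-|t-t'|)_+$, which is diagonal on their grid. Given evaluations $\mathrm f_1,\dots,\mathrm f_n$, the state at time $nh$ has predictive mean and variance

$$Y_n=x+h\big(\tfrac12\mathrm f_1+\mathrm f_2+\dots+\mathrm f_n\big),\qquad \varepsilon^2=\frac{h^3}{\alpha}\Big[\big(n-\tfrac13\big)-\big(n-\tfrac34\big)\Big]=\frac{5h^3}{12\alpha}.$$

The means therefore follow the *sampled Euler scheme*

$$Y_{n+1}=Y_n+h_nf(Y_n+\varepsilon Z_n),\qquad Z_n\ \text{independent }\mathcal N(0,I),\tag{4}$$

with $h_0=h/2$, except that their first evaluation is unperturbed. At time $nh$, the trajectory finally returned differs from $Y_n$ by $O(h)$ plus a centred Gaussian vector with covariance at most $\varepsilon^2I$.

Condition (3) holds for (4) if $\varepsilon\sqrt{\log(1/h)}\to0$. Theorems 1 and 3 apply whether or not the first evaluation is sampled. Theorem 2 requires that it is.

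## 4 Convergence of the Probabilistic Solution

### 4.1 Fields of Bounded Variation

**Theorem 1 (Classical order).** *Let $f$ and $x$ be as in Section 2, with $f\in\mathcal B^k$ for an integer $k\ge1$. Suppose the method (2) has classical order at least $k$ and satisfies (3). Then*

$$\lim_{K\to\infty}\ \limsup_{h\to0}\ \mathrm P\Big(\max_{n\le N}|Y_n-\mathrm u^*(t_n)|>K(h^k+\varepsilon)\Big)=0 .$$

We abbreviate this by saying that the error is $O_{\mathrm P}(h^k+\varepsilon)$.

For every $f\in\mathcal B^1$, Euler's method therefore selects the regular Lagrangian flow and approaches it at first order. So does the Gaussian process solver when $\varepsilon=O(h)$. If instead $\varepsilon\ge h$ and (3) holds, a band of $K$ predictive standard deviations covers the solution at all grid points with probability close to one, for large $K$ and small $h$.

### 4.2 Rougher Fields

**Theorem 2 (Convergence by sampling).** *Let $f$ and $x$ be as in Section 2, with $f\in\mathcal B^s$ for some $0\le s<1$. Let $Y(\cdot)$ be the polygon through the iterates of (4), held constant after $t_N$. Suppose that*

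$$\varepsilon\sqrt{\log(1/h)}\to0\qquad\text{and}\qquad h/\varepsilon^{2-s}\to0 .$$

*Then the laws of $Y$ are tight in $C([0,T];\mathbb R^d)$, and every limit point is the law of an admissible solution. If the problem is well posed, then $\sup_t|Y(t)-\mathrm u^*(t)|\to0$ in probability.*

For example, $\varepsilon=h^{1/3}$ needs no regularity beyond the standing assumptions. When solutions are not unique, the limits are probability measures on exact solutions.

**Theorem 3 (Sharpness).** *Let $0\le s<1$ and $\gamma>1/(2-s)$. Take $d=3$, $T=4$ and $x$ uniform on $[-2,-1]\times[0,1]^2$. There exist a bounded divergence-free field $f\in\mathcal B^s$, a sequence $h_{(j)}\to0$ and a constant $c>0$ with the following properties. Problem (1) has exactly one solution for every initial state. For every $h=h_{(j)}$ and every $0\le\varepsilon\le h^\gamma$, the scheme (4) satisfies*

$$\mathrm P\big(|Y_N-\mathrm u^*(T)|\ge1\big)\ge c .$$

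Taking $\varepsilon=0$ shows that BV is the exact borderline for Euler's method on the scale $\mathcal B^s$. The tuning $\alpha^{-1}\propto h$ suggested by Chkrebtii et al. gives $\varepsilon\asymp h^2$, which is too small for every $s<1$.

The failure comes from a numerical lens. A rapidly alternating strain has no net effect on exact trajectories, but Euler's method contracts both axes, since $(1+\rho)(1-\rho)<1$. Repeated lenses gather a positive fraction of numerical trajectories into a set of tiny volume, on which the field carries them away.

## 5 Posterior Inference for the Inverse Problem

Let $f$ depend measurably on a parameter $\theta$, and give $(\theta,x)$ a prior. Let the likelihood $\mathcal L(\theta,\mathrm u)$ be positive, bounded and continuous in the states at finitely many times. Replacing $\mathrm u^*$ by the numerical polygon and averaging over the solver's randomness gives the posterior

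$$\Pi_h(d\theta,dx)\propto\mathrm E\big[\mathcal L(\theta,Y)\mid\theta,x\big]\,\Pi(d\theta,dx).$$

**Corollary 4.** *Suppose that, for almost every $\theta$, the field, the conditional prior of $x$ and the solver satisfy the hypotheses of Theorem 1, or those of Theorem 2 with a well-posed problem. Then $\Pi_h$ converges in total variation to the posterior based on $\mathrm u^*$.*

*Proof.* Under the prior, $\mathcal L(\theta,Y)\to\mathcal L(\theta,\mathrm u^*)$ in probability, and hence in $L^1$. So the unnormalised posterior densities converge in $L^1(\Pi)$. Their limit has positive integral. □

## 6 Discussion

The results give sampling a precise role. On BV fields, perturbations no larger than the discretisation error leave the order unchanged. On rougher fields, they prevent the scheme from concentrating probability where the exact flow does not. The predictive variance then determines whether the solver converges at all.

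Several limitations remain. The statements average over the initial state, and the exceptional states may depend on $h$. The constants in Theorem 1 depend on the individual field, and no rate in mean is claimed. Theorem 3 concerns the scheme (4), rather than every deterministic algorithm, and the boundary case $\varepsilon\asymp h^{1/(2-s)}$ is not decided here. Gaussian process solvers with longer memory, and fields that are merely measurable in time, are natural next cases.

## 7 Appendix

We write $|S|$ for the Lebesgue measure of a Borel set. Constants $C$ may depend on $f$, $T$, the solver and the law of $x$, but not on $h$ or the auxiliary number $\delta$. Constants $C_\delta$ may also depend on $\delta$.

Exact solutions and numerical stages stay in a fixed ball. By (3), so do all evaluation points, with probability tending to one. Multiplying $f$ by a smooth cutoff preserves our hypotheses. In Sections 7.1–7.5 we may therefore assume that $f$ has compact support.

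Standard facts about BV functions are taken from Ambrosio et al. (2000). We write $Df=M|Df|=\nabla f\,dy+D^{\rm sing}f$, with $|M|=1$. The theorem of Alberti (1993) states that $M$ has rank one at $|D^{\rm sing}f|$-almost every point.

### 7.1 Norms Adapted to the Discontinuities

**Lemma 7.1 (Adapted norms).** *Let $f\in\mathcal B^1$ and $\delta>0$. There exist $\kappa\ge1$, $R_0>0$, a smooth symmetric matrix field $A$ with bounded gradient and $\kappa^{-1}I\le A\le I$, and functions $g_R\ge0$ for $0<R\le R_0$, such that the norms $|v|_y=|A(y)v|$ satisfy the following.*

*(a) $|v|_{y'}\le2|v|_y$ whenever $|y-y'|\le10\kappa R_0$.*

*(b) If $y,y'$ are Lebesgue points of $f$ and $|y-y'|_y\le R/4$, then*

$$|f(y)-f(y')|_y\le CR\,\big(g_R(y)+g_R(y')\big).$$

*(c) $\limsup_{t\to\infty}t\,|\{\sup_Rg_R>t\}|\le C\delta$.*

*(d) For each $m\ge1$, $\ \limsup_{r\to0}\int\max_{2\le i\le m+2}g_{2^ir}\,dy\le C_\delta+Cm\delta$.*

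*Proof.* The divergence of $f$ has no singular part, so $\operatorname{tr}M=0$ at $|D^{\rm sing}f|$-almost every point. By Alberti's theorem, $M=\xi\xi'^{\top}$ there, with orthogonal unit vectors $\xi,\xi'$.

For $|v|\le1$ put $A_v=I-(1-\kappa^{-1})vv^\top$. Then $A_\xi MA_\xi^{-1}=\kappa^{-1}M$. Fix $\kappa$ with $|D^{\rm sing}f|(\mathbb R^d)\le\kappa\delta/2$. The map $v\mapsto A_vMA_v^{-1}$ is Lipschitz on the unit ball, uniformly in $M$. Approximate $\xi$ in $L^1(|D^{\rm sing}f|)$ by a smooth compactly supported $v(\cdot)$ with $|v|\le1$, and set $A=A_{v(\cdot)}$. For a close enough approximation, the finite measure

$$\nu=|AMA^{-1}|\,|Df|=\varphi\,dy+\nu^{\rm sing}$$

has singular part of mass at most $\delta$. Choose $R_0$ so that (a) holds.

Let $E(y,R)=\{p:|p-y|_y<R\}$. For a finite measure $\mu$ define

$$\mu_R(y)=\frac{\mu(E(y,R))}{|E(y,R)|},\qquad g_R[\mu]=\sum_{i\ge0}2^{-i}\mu_{2^{-i}R},\qquad g_R=g_R[\nu].$$

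To prove (b), apply the BV Poincaré inequality on a ball to $p\mapsto A(y)f(A(y)^{-1}p)$. By (a), the mean oscillation of $f$ over $E(y,R)$, in the norm $|\cdot|_y$, is at most $CR\,\nu_R(y)$. Summing over the radii $2^{-i}R$ gives, at a Lebesgue point,

$$\frac1{|E(y,R)|}\int_{E(y,R)}|f(p)-f(y)|_y\,dp\le CR\,g_R(y).$$

The set $E(y,R/4)$ lies in both $E(y,R)$ and $E(y',R)$, and fills at least a fraction $8^{-d}$ of each. Averaging the triangle inequality over this set proves (b).

If $E(y',R')$ meets $E(y,R)$ and $R'\le R\le R_0$, then (a) gives $E(y',R')\subset E(y,5R)$. The Vitali covering argument therefore yields

$$|\{\sup\nolimits_R\mu_R>t\}|\le5^d\mu(\mathbb R^d)/t .$$

Now $g_R\le2\sup_{R'}\nu_{R'}$. Apply the last bound at level $t/4$ to $\mu=\nu^{\rm sing}+\varphi\mathbf 1_{\{\varphi>t/4\}}dy$. This proves (c).

If $p\in E(y,R)$, then $y\in E(p,2R)$ and $|E(p,2R)|\le4^d|E(y,R)|$. By Fubini's theorem, $\int g_R[\mu]\le2\cdot4^d\mu(\mathbb R^d)$. Approximating $\varphi$ by continuous compactly supported functions, it follows that $g_R[\varphi\,dy]\to2\varphi$ in $L^1$ as $R\to0$. Finally,

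$$\max_ig_{2^ir}\le2\varphi+\sum_i\big|g_{2^ir}[\varphi\,dy]-2\varphi\big|+\sum_ig_{2^ir}[\nu^{\rm sing}],$$

and integration proves (d). □

### 7.2 Stability of the Exact Flow

**Lemma 7.2 (Linear stability).** *Let $f\in\mathcal B^1$ and $0<r=r(h)\to0$. Consider random paths*

$$Y(t)=x+\int_0^tf(Y)+\Delta(t),$$

*where $\Delta(0)=0$, and $\Delta$ is right-continuous and absolutely continuous between finitely many jumps. Suppose there are events $\Omega=\Omega(h)$ with $\mathrm P(\Omega)\to1$ such that, for all $t$ and $S$,*

$$\mathrm P(Y(t)\in S,\ \Omega)\le C|S|,\qquad \mathrm E\big[\mathrm{TV}(\Delta)\mathbf 1_\Omega\big]\le Cr,$$

*where $\mathrm{TV}$ is total variation on $[0,T]$. Then $\sup_t|Y(t)-\mathrm u^*(t)|=O_{\mathrm P}(r)$.*

*Proof.* Fix $\delta$ and $m$, and take $h$ so small that $2^{m+2}r\le R_0$. Put

$$e(t)=|Y(t)-\mathrm u^*(t)|_{\mathrm u^*(t)},\qquad g=\max_{2\le i\le m+2}g_{2^ir}.$$

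By the density bounds, almost surely on $\Omega$, both paths are at Lebesgue points of $f$ for almost every $t$.

When $e\le2^mr$, let $R$ be the least number $2^ir$, $i\ge2$, with $e\le R/4$. Then $R\le8(r+e)$, so Lemma 7.1(b) gives

$$|f(Y)-f(\mathrm u^*)|_{\mathrm u^*}\le C(r+e)\big(g(Y)+g(\mathrm u^*)\big).$$

The variation of $A$ along $\mathrm u^*$ contributes at most $C_\delta e$ to $e'$. The path $\Delta$, including its jumps, contributes at most $\mathrm{TV}(\Delta)/r$ to $\log(1+e/r)$. Integrating up to the first time that $e$ exceeds $2^mr$, we see that such a time can exist only if

$$m\log2\le C_\delta T+C\int_0^T\big(g(Y)+g(\mathrm u^*)\big)dt+\mathrm{TV}(\Delta)/r .$$

Apply Markov's inequality on $\Omega$, using the density bounds and Lemma 7.1(d). Since $|Y-\mathrm u^*|\le\kappa e$,

$$\limsup_{h\to0}\mathrm P\Big(\sup_t|Y-\mathrm u^*|>\kappa2^mr\Big)\le\frac{C_\delta}m+C\delta .$$

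Choose first $\delta$ small and then $m$ large. □

### 7.3 Compression by a Numerical Step

Fix the step length and the perturbations $z_1,\dots,z_q$ in one step of (2). Write $G_j(y)$ and $F_j(y)$ for the stages and evaluations started at $y$, and let $\Psi=G_{q+1}$.

**Lemma 7.3 (One-step compression).** *Let $f\in\mathcal B^1$ and $\bar z(h)\to0$. There is $\eta(h)\to0$ with the following property. For small $h$, whenever $\max_j|z_j|\le\bar z(h)$, there is a Borel set $\mathcal G$ with $|\mathcal G^c|\le h\eta$ such that, for all $j$ and $S$,*

$$|\mathcal G\cap G_j^{-1}(S)|\le2|S|,\qquad |\mathcal G\cap\Psi^{-1}(S)|\le(1+Ch)|S|+h\eta .$$

*Proof.* Fix $\delta$ and apply Lemma 7.1. Let $c>0$ be a small constant, to be chosen independently of $\delta$. Let $H$ be the set of Lebesgue points of $f$ at which

$$\sup\nolimits_Rg_R\le c/h,\qquad|\nabla f|\le c/h,\qquad|\operatorname{tr}\nabla f|\le\|\operatorname{div}f\|_\infty .$$

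By Lemma 7.1(c) and the integrability of $\nabla f$,

$$|H^c|\le h\,(C\delta/c+o(1)).$$

By Lemma 7.1(b), for $p,p'\in H$ with $|p-p'|\le R_0/4$,

$$|f(p)-f(p')|_p\le(Cc/h)\,|p-p'|_p .\tag{5}$$

As $f$ is bounded, its restriction to $H$ has a Lipschitz extension $\tilde f$. A BV function is approximately differentiable almost everywhere, with differential $\nabla f$. After deleting a null set from $H$, we may thus assume that $\tilde f$ is differentiable on $H$ with derivative $\nabla f$. Define

$$\mathcal G_1=\mathbb R^d,\qquad\mathcal G_{j+1}=\{y\in\mathcal G_j:G_j(y)+z_j\in H\},\qquad\mathcal G=\mathcal G_{q+1}.$$

We first show that $G_j$ is injective on $\mathcal G_j$. Suppose $y,y'\in\mathcal G_j$ and $G_j(y)=G_j(y')$. Then $|y-y'|\le Ch$, and all earlier evaluation points lie within $Ch+\bar z$ of $y$. For small $h$, (5) and Lemma 7.1(a) give

$$|F_i(y)-F_i(y')|_y\le(Cc/h)\,|G_i(y)-G_i(y')|_y,\qquad i<j.$$

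If $c$ is small, induction on $i$ yields

$$|G_i(y)-G_i(y')-(y-y')|_y\le\tfrac12|y-y'|_y,\qquad i\le j.$$

Taking $i=j$ forces $y=y'$.

On $\mathcal G_j$, the map $G_j$ agrees with the Lipschitz map obtained by using $\tilde f$ in place of $f$. By the chain rule, the derivative of that map at points of $\mathcal G_j$ satisfies

$$J_j=I+h_n\sum_{i<j}a_{ji}B_iJ_i,\qquad B_i=\nabla f(G_i+z_i).$$

We have $h|B_i|\le c$ and $|\operatorname{tr}B_i|\le C$. For small $c$, it follows that

$$\det J_j\ge\tfrac12,\qquad\det J_j\ge1-Ch-Ch^2\sum_{i<j}|B_i|^2 .$$

Injectivity and the area formula give $|\mathcal G_j\cap G_j^{-1}(S)|\le2|S|$. Hence $|\mathcal G^c|\le2q|H^c|$. By dominated convergence,

$$h^2\int_{\mathcal G}|B_i|^2dy\le2h\int|\nabla f|\min(c,h|\nabla f|)\,dy=o(h).$$

Integrate the inequality $1\le\det J_{q+1}+Ch+Ch^2\sum_i|B_i|^2$ over $\mathcal G\cap\Psi^{-1}(S)$. This bounds the measure of that set by $(1+2Ch)|S|+o(h)$.

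All estimates are uniform in the perturbations. Letting $\delta$ tend to zero sufficiently slowly with $h$ completes the proof. □

**Lemma 7.4 (Thinning).** *Let $(Y_n)_{n\le N}$ be a Markov chain with $Y_0=x$ and kernels $P_n$. Suppose there are sets $\mathcal G_n$ with $|\mathcal G_n^c|\le h\eta$ and*

$$\int_{\mathcal G_n}P_n(y,S)\,dy\le(1+Ch)|S|+h\eta\quad\text{for all }S.$$

*Then there are decreasing events $\Omega_n$, determined by $Y_0,\dots,Y_n$ and independent auxiliary variables, such that $\Omega_{n+1}\subset\{Y_n\in\mathcal G_n\}$ and*

$$\mathrm P(Y_n\in S,\ \Omega_n)\le C'|S|,\qquad\mathrm P(\Omega_N)\ge1-C'\eta .$$

*Proof.* Let $c_0$ bound the density of $x$, and put $c_n=c_0(1+Ch)^n$. These numbers are bounded for $n\le N$. Let $\Omega_0$ be the whole space, and suppose the law of $Y_n$ on $\Omega_n$ is at most $c_n\,dy$.

Discarding $\{Y_n\notin\mathcal G_n\}$ loses probability at most $c_nh\eta$. The remaining law $\mu'$ of $Y_{n+1}$ satisfies $\mu'(S)\le c_{n+1}|S|+c_nh\eta$. So passing to the measure $\mu=\min(\mu',c_{n+1}dy)$ loses at most a further $c_nh\eta$. Define $\Omega_{n+1}$ by retaining each remaining path with probability $(d\mu/d\mu')(Y_{n+1})$. Summing the losses proves the lemma. □

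### 7.4 Proof of Theorem 1

Let $K$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k-1$. Put $f_h=h^{-d}K(\cdot/h)*f$. This field is used only in the proof. Taylor's formula and differentiation of the kernel give

$$\|f-f_h\|_1\le Ch^k,\qquad\|D^jf_h\|_\infty\le Ch^{-j},\qquad\|\operatorname{div}f_h\|_\infty\le C.\tag{6}$$

Let $\Phi_t$ be the flow of $f_h$, and let $\Psi^\circ$ be one unperturbed Runge–Kutta step of length $h_n$ for $f_h$.

**Lemma 7.5 (Local error).** $\ \int|\Psi^\circ(y)-\Phi_{h_n}(y)|\,dy\le Ch^{k+1}$.

*Proof.* For $1\le j\le k$, let $m_j(y)$ be the supremum of $|D^jf_h|$ over a ball $B(y,Ch)$ containing the exact arc and the stages for all step lengths up to $h$. Then

$$m_j(y)\le Ch^{-d}\,|D^jf|\big(B(y,C'h)\big).$$

The Gagliardo–Nirenberg inequality (Nirenberg, 1959) states that

$$\|D^jv\|_{k/j}\le C\|v\|_\infty^{1-j/k}\|D^kv\|_1^{j/k}$$

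for smooth compactly supported $v$. Applied to mollifications of $f$, it shows that $D^jf\in L^{k/j}$ for $j<k$. Jensen's inequality and Fubini's theorem then give $\int m_j^{k/j}\le C$ for all $j\le k$. Thus $\mu(y)=\max_jm_j(y)^{1/j}$ satisfies $\int\mu^k\le C$. By (6), it also satisfies $\mu h\le C$.

For a field with bounded derivatives up to order $k$, a method of order $k$ has local error $O(\tau^{k+1})$ at bounded step lengths $\tau$. The constant depends only on these bounds and the method (Hairer et al., 1993, Theorem II.3.1). Apply this to $v(p)=f_h(y+p/\mu(y))$ with step $\mu(y)h_n$, and rescale. The local error at $y$ is at most $C\mu(y)^kh^{k+1}$. If $\mu(y)=0$, the field is constant on the ball and the error vanishes. Integration over $y$ proves the claim. □

We now prove the theorem. By (3), there is $\bar z(h)\to0$ such that $\max|z_{n,j}|\le\bar z$ with probability tending to one. Condition on perturbations satisfying this bound. Apply Lemma 7.3 at each step, and then Lemma 7.4. Let $\Omega$ be the event that the bound holds and $\Omega_N$ occurs. Then $\mathrm P(\Omega)\to1$.

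Interpolate by $Y(t)=\Phi_{t-t_n}(Y_n)$ on $[t_n,t_{n+1})$. Since $\operatorname{div}f_h$ is bounded, $\mathrm P(Y(t)\in S,\Omega)\le C|S|$. The path has the form required by Lemma 7.2, with

$$\mathrm{TV}(\Delta)\le\int_0^T|f_h-f|(Y(t))\,dt+\sum_{n<N}|Y_{n+1}-\Phi_{h_n}(Y_n)| .$$

On $\Omega$, the integral has expectation at most $Ch^k$, by (6).

Because $h\operatorname{Lip}(f_h)\le C$, induction over the stages gives

$$|Y_{n+1}-\Psi^\circ(Y_n)|\le Ch\sum_j\big|f(G_{n,j}+z_{n,j})-f_h(G_{n,j})\big| .$$

Given the perturbations, the law of $G_{n,j}$ on $\Omega$ has bounded density, by Lemmas 7.3 and 7.4. The conditional expectation of the $j$th summand on $\Omega$ is therefore at most

$$C\|f(\cdot+z_{n,j})-f_h\|_1\le C(|z_{n,j}|+h^k),$$

where we used $f\in\mathrm{BV}$. Combining this with Lemma 7.5 and summing over $n$ yields

$$\mathrm E\big[\mathrm{TV}(\Delta)\mathbf 1_\Omega\big]\le C(h^k+\varepsilon).$$

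Lemma 7.2 with $r=h^k+\varepsilon$ completes the proof. □

### 7.5 Proof of Theorem 2

The hypotheses imply $h\le\varepsilon$ for small $h$. Let $P_n$ be the kernel of (4), let $|S|<\infty$, and put $\psi(y)=\mathrm P(y-\varepsilon Z_0\in S)$. Then $\int\psi=|S|$ and $\|D^i\psi\|_\infty\le C\varepsilon^{-i}$ for $i\le3$. A translation followed by Taylor's formula gives

$$\int P_n(y,S)\,dy=\int\psi(y+h_nf(y))\,dy=|S|-h_n\int\psi\operatorname{div}f+\int_0^{h_n}(h_n-\tau)\int Q_\tau(y,f(y))\,dy\,d\tau,$$

where $Q_\tau(y,v)=v^\top D^2\psi(y+\tau v)\,v$.

Note that $Q_\tau=\operatorname{div}_yH_\tau$, with $H_\tau(y,v)=v\,\big(v\cdot\nabla\psi(y+\tau v)\big)$. For bounded $v$ and $\tau\le\varepsilon$,

$$|\partial_vQ_\tau|\le C\varepsilon^{-2},\qquad|\partial_vH_\tau|\le C\varepsilon^{-1}.$$

Let $f_\varepsilon$ be a compactly supported mollification of $f$ at scale $\varepsilon$. Since $f\in\mathcal B^s$, we have $\|f-f_\varepsilon\|_1\le C\varepsilon^s$ and $\|Df_\varepsilon\|_1\le C\varepsilon^{s-1}$. The divergence of $y\mapsto H_\tau(y,f_\varepsilon(y))$ integrates to zero, so

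$$\Big|\int Q_\tau(y,f(y))\,dy\Big|\le C\varepsilon^{-2}\|f-f_\varepsilon\|_1+C\varepsilon^{-1}\|Df_\varepsilon\|_1\le C\varepsilon^{s-2}.$$

Lemma 7.4 thus applies with $\mathcal G_n=\mathbb R^d$ and $\eta=Ch\varepsilon^{s-2}\to0$. The variable $Z_n$ is independent of $(Y_n,\Omega_n)$. Hence both $Y_n$ and $Y_n+\varepsilon Z_n$ have uniformly bounded densities on $\Omega_N$.

The rest is a compactness argument of the kind used by Ambrosio (2004). The polygons are uniformly Lipschitz, so their laws are tight. Any limit $\mathrm u$ has the correct initial law and uniformly bounded densities.

For a bounded field $\phi$ and a path $v$, put

$$\mathcal E_\phi(v)=\min\Big(1,\ \sup_t\Big|v(t)-v(0)-\int_0^t\phi(v)\Big|\Big).$$

Let $\phi$ be continuous with compact support. The density bound on the evaluation points and the uniform continuity of $\phi$ give $\mathrm E\,\mathcal E_\phi(Y)\le C\|f-\phi\|_1+o(1)$. As $\mathcal E_\phi$ is continuous, this bound passes to $\mathrm u$. The density bound for $\mathrm u$ then gives $\mathrm E\,\mathcal E_f(\mathrm u)\le C\|f-\phi\|_1$. Letting $\phi\to f$ in $L^1$ shows that $\mathrm u$ is admissible.

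If the problem is well posed, $Y$ converges in law to $\mathrm u^*(\cdot,x)$. Approximate the path-valued map $x\mapsto\mathrm u^*(\cdot,x)$ in probability by a continuous map $U$. Since $Y(0)=x$,

$$\mathrm E\min(1,\|Y-U(x)\|_\infty)\to\mathrm E\min(1,\|\mathrm u^*-U(x)\|_\infty).$$

The limit can be made arbitrarily small, which proves convergence in probability. □

### 7.6 Proof of Theorem 3

Write points as $(r,y)\in\mathbb R\times\mathbb R^2$. We take $f=(1,g(r,y))$, where $g$ vanishes for $r<0$, has period one in each coordinate of $y$, and satisfies $\operatorname{div}_yg=0$. The first numerical coordinate is then exactly $r_n=r_0+t_n$. We build one block of $g$ for each step size and place the blocks one after another. The moving discs below recall constructions of Aizenman (1978) and Kumar (2024).

**Construction of one block.** Fix $\beta$ with $1/(2-s)<\beta<\min(\gamma,1)$. For small $h$, let $w$ be the power of two in $(h^\beta/2,h^\beta]$, and put

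$$L=\log(1/h),\qquad\rho=h/w,\qquad\tau=w^2L^2/h,\qquad\zeta=h+h^\gamma L .$$

Each of $\rho$, $\zeta/w$ and $\tau w^{-s}$ is bounded by a positive power of $h$.

Let $\ell_i=2^{i+3}w$ and $\Gamma_i=\ell_i\mathbb Z\times\ell_0\mathbb Z$. Let $m=O(L)$ be the first index with $\ell_m\ge w^{(1-s)/2}$. Set $b=e^{-5}/2$. We use two kinds of phase, each occupying an interval of $r$.

- *Focusing at level $i$* has length $\tau$. Within distance $w$ of each $p\in\Gamma_i$, set
$$g=w^{-1}\sin(r/w)\operatorname{diag}(1,-1)(y-p).$$
Set $g=0$ beyond distance $2w$ from $\Gamma_i$.
- *Carrying at level $i$* has length $\ell_i-bw/2$. The points of $\Gamma_i\setminus\Gamma_{i+1}$ move with velocity $(-1,0)$, and so finish at distance $bw/2$ from $\Gamma_{i+1}$. Set $g=(-1,0)$ within distance $bw/8$ of the moving points, and $g=0$ beyond distance $bw/4$.

In the annuli, cut off the stream function smoothly. Then $\operatorname{div}_yg=0$ and $|g|\le C_0$, with $C_0$ absolute. Within each phase, the derivatives of $g$ in $(r,y)$ are at most $C/w$.

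The block consists of focusing and then carrying at levels $0,\dots,m-1$, followed by focusing at level $m$. Its length is at most $\ell_m+(m+1)\tau$, which tends to zero.

Per period, the support of the block has volume at most $C\sum_i(\tau+\ell_i)w/\ell_i\le C\tau$. Each phase has length at least $w$. So the total variation per period, including the jumps between phases, is at most $C\tau/w$. Translating the block by $z\in\mathbb R^3$ therefore changes it, in $L^1$ per period, by at most

$$C\tau\min(1,|z|/w)\le C\tau w^{-s}|z|^s.\tag{7}$$

**Action of the block on the solver.** Fix $r_0$. We claim that there is an event, depending only on the variables $Z_n$, on which every trajectory entering the block within $bw/2$ of $\Gamma_0$ leaves it within $O(\zeta)$ of $\Gamma_m$. The probability of this event is $1-o(1)$, uniformly in $r_0$ and in $0\le\varepsilon\le h^\gamma$.

We may assume $\max_n|\varepsilon Z_n|\le\zeta$. The steps with $r_n$ within $\zeta$ of a given phase boundary move $y$ by $O(\zeta)$ in total. It remains to consider the interior steps of each phase.

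During focusing, as long as the evaluation points stay within $w$ of $p$, each coordinate $v_n$ of $y_n-p$ satisfies

$$v_{n+1}=(1\pm\rho\sigma_n)v_n\pm\rho\sigma_n\varepsilon Z_n',\qquad\sigma_n=\sin\big((r_n+\varepsilon Z_n^{(1)})/w\big).\tag{8}$$

Here $Z_n'$ is the corresponding transverse coordinate of $Z_n$, and the sign is fixed for each coordinate.

Consider any $l$ consecutive interior steps, so that $\rho^2l\le2L^2$. The mean of $\sigma_n$ is $e^{-\varepsilon^2/(2w^2)}\sin(r_n/w)$. Summing a geometric series gives $\rho|\sum\mathrm E\sigma_n|\le3$. Each $\sigma_n$ is an $(\varepsilon/w)$-Lipschitz function of $Z_n^{(1)}$, so Gaussian concentration gives

$$\mathrm P\Big(\rho\Big|\sum(\sigma_n-\mathrm E\sigma_n)\Big|>1\Big)\le2\exp\Big(-\frac{w^2}{4h^{2\gamma}L^2}\Big).$$

This is small enough for a union bound over all $O(h^{-2})$ runs of steps. In addition,

$$\sum\sigma_n^2\ge\sum\sin^2(r_n/w)-2l\zeta/w\ge l\big(\tfrac12-o(1)\big)-1/\rho .$$

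Using $\log(1+u)\le u-u^2/3$ for small $|u|$, we conclude that, with probability $1-o(1)$, every such run satisfies

$$0<\prod(1\pm\rho\sigma_n)\le\exp(5-\rho^2l/7).\tag{9}$$

The event (9) depends only on the first coordinates $Z_n^{(1)}$. Conditionally on these, the solution of (8) started from zero is centred Gaussian, with variance at most

$$\varepsilon^2\rho^2\sum_{l\ge0}e^{10-2\rho^2l/7}\le C\varepsilon^2 .$$

With probability $1-o(1)$, it is at most $\zeta$ in absolute value at every step of every focusing phase.

Suppose a trajectory begins the interior steps within $bw$ of $p$. By (9) it stays within $w/2+O(\zeta)$ of $p$, which justifies (8) throughout the phase. There are at least $\tau/(2h)$ interior steps, so it ends within $we^{-L^2/14}+O(\zeta)=O(\zeta)$ of $p$.

During carrying, a trajectory within $O(\zeta)$ of a moving point evaluates $g=(-1,0)$ at every interior step, and follows that point. One within $O(\zeta)$ of $\Gamma_{i+1}$ evaluates $g=0$ and stays in place. Both reach the next focusing phase within $bw/2+O(\zeta)<bw$ of $\Gamma_{i+1}$. Focusing resets the distance to $O(\zeta)$, so errors do not accumulate over the levels. The claim follows by induction.

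**Assembly of the field.** Choose a rapidly decreasing sequence $h_{(j)}$. Place the corresponding blocks consecutively from $r=0$, and let $r^*$ be their total length. Let $U_j\subset\mathbb R$ be the $w$-neighbourhood of $\ell_m\mathbb Z$, with the parameters of block $j$. Put $U=\bigcup_jU_j$, and define

$$g(r,y)=\big(0,\mathbf 1_U(y^{(1)})\big),\qquad r\ge r^*.$$

Let $4c=\pi b^2/256$. This is the fraction of the plane lying within $bw/2$ of $\Gamma_0$, for every block. We choose the sequence so that:

1. $(1+C_0)r^*\le1/8$, and the blocks after block $j$ have total length at most $h_{(j)}$;
2. $|U\cap[0,1]|\le c$;
3. the sums of $\tau w^{-s}$ and of $w^{1-s}/\ell_m$ over all blocks are finite;
4. $h_{(j)}\Lambda_j^2\to0$, where $\Lambda_j$ is the Lipschitz constant in $y$ of the blocks before block $j$.

This is possible because the length of a block and the quantities $w/\ell_m$, $\tau w^{-s}$ and $w^{1-s}/\ell_m$ all tend to zero with $h$.

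Translation by $z$ changes $\mathbf 1_{U_j}$ in $L^1[0,1]$ by at most $C\min(|z|,w)/\ell_m\le C|z|^sw^{1-s}/\ell_m$. Together with (7) and condition 3, this gives $f\in\mathcal B^s$. The field is bounded and divergence-free.

On compact subintervals of $r<r^*$, the field $g$ is uniformly Lipschitz in $y$. Solutions are therefore unique up to $r^*$, where they have limits. After that, $y^{(1)}$ is constant and determines the motion. So every initial state has exactly one solution.

**The error.** Take $h=h_{(j)}$, and condition on $r_0$ and on perturbations in the event of the claim. Before block $j$, each numerical step is a diffeomorphism of the torus in $y$, with Jacobian $1+O(h^2\Lambda_j^2)$. By condition 4, $y$ modulo one arrives at block $j$ with density $1+o(1)$.

With probability at least $4c-o(1)$, the numerical trajectory therefore enters the block within $bw/2$ of $\Gamma_0$ and leaves within $O(\zeta)$ of $\Gamma_m$. By condition 1, the later blocks move it by only $O(\zeta)$. All its evaluations with $r_n>r^*+\zeta$ then have $y^{(1)}$-coordinate in $U_j$. Since $r_N\ge2-h$, its total displacement in $y^{(2)}$ is at least

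$$2-(1+C_0)r^*-o(1)\ge15/8-o(1).$$

The exact flow preserves area, so its value of $y$ at $r=r^*$ is uniform modulo one. Except with probability at most $c$, it has $y^{(1)}\notin U$. Its displacement in $y^{(2)}$ is then at most $C_0r^*\le1/8$ in absolute value.

The error thus exceeds one with probability at least $3c-o(1)$. Keeping the field fixed and omitting finitely many terms from the sequence of step sizes completes the proof. □
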